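# Global Rates for Conditional Quantile Functions and Their Derivatives: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

Suppose that $Y=\theta(X)+\varepsilon$, where $X$ is $d$-dimensional with a continuous positive density, $\varepsilon$ is independent of $X$ with a continuous positive density near its $\alpha$th quantile $0$, and $\theta$ has Hölder smoothness $p$. Chaudhuri (1991) showed that piecewise polynomial regression quantiles, with suitable bin widths, estimate a derivative of $\theta$ of order $m<p$ on a cube at the rate $n^{-r}$ in $L_q$ $(1\le q<\infty)$ and at the rate $(n/\log n)^{-r}$ in $L_\infty$, where $r=(p-m)/(2p+d)$. We give a short proof of these results, including their almost sure parts, for the same estimates under the same conditions. It rests on one pointwise inequality for the loss function and on Hoeffding's inequality for a fixed number of scalar averages in each bin.

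*Key words and phrases:* regression quantiles, piecewise polynomials, global rates of convergence, Hoeffding's inequality.

## 1. Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be a random sample from the model $Y=\theta(X)+\varepsilon$, in which the error is independent of the regressor and has $\alpha$th quantile $0$. The conditional quantile function $\theta$ can be estimated by cutting a cube into bins and fitting a polynomial in each bin by the method of Koenker and Bassett [14]. Stone [18] determined the optimal global rates for nonparametric regression and asked whether they can be attained for conditional medians. Truong [19] settled the Lipschitz case. Chaudhuri [6] settled the case of general smoothness, for all quantiles and for derivatives, under Conditions 3.1 and 3.2 below and with no moment assumption on $\varepsilon$. Our purpose is to prove his theorems by elementary means.

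The difficulty is to bound the error of the fit in one bin. In [6], a union bound over the subsets of observations that the fit may interpolate gives an exponential tail bound, multiplied by a power of the number of observations. This suffices for $L_\infty$ but loses a logarithmic factor in $L_q$. That factor is removed in a five-step appendix, which uses an extension of the Riemann–Lebesgue lemma and Edgeworth expansions under Cramér's condition.

Later work on global rates relies on empirical process theory. Guerre and Sabbah [9] obtain $L_q$ and $L_\infty$ rates for kernel-weighted fits from a uniform Bahadur representation. Belloni, Chernozhukov, Chetverikov, and Fernández-Val [3] treat series estimates, and Cattaneo, Feng, and Shigida [5] treat partitioning estimates. These papers prove much more than rates, under their own regularity conditions. The shortest earlier route to a sharp tail bound that we know has three stages (see, e.g., [2]). One localizes by convexity [10, 16], bounds the expected loss from below by Knight's identity [13], and controls the supremum of the centered loss by symmetrization and contraction.

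The proof given here needs none of these stages. To show that the error is $O(t)$, we separate the observations with $|\varepsilon_i|\le t$ from the rest. We apply the triangle inequality to the former and replace the loss by its tangent line for the latter. The resulting lower bound holds for all coefficient vectors at once and absorbs the approximation bias. It depends on the data only through one matrix and one vector of fixed size, whose entries are averages of bounded independent variables.

The ingredients have precedents in robust linear regression. Splitting the sample and applying the triangle inequality is standard in $\ell_1$ decoding [4, 8]. The closest versions we know are those of Bako [1, Theorem 3] and Karmalkar and Price [12, Section 4]. There the large errors are treated as adversarial and must form a minority, whereas here almost all errors count as large. Cancellation among the signs of large errors is used for exact recovery in [15, 21]. The Gram matrix of the observations with small errors supplies the curvature of the Huber loss in [7, 20]. What we have not found elsewhere is the combination of these devices with a threshold that shrinks at the rate to be proved. The passage from one bin to the whole cube, by conditioning, truncation, and Chebyshev's inequality, follows [6] and is written out in full.

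## 2. Description of the Estimates

Fix $0<\alpha<1$. The pairs $(X_i,\varepsilon_i)$ are i.i.d., $\varepsilon_i$ is independent of $X_i$, and $Y_i=\theta(X_i)+\varepsilon_i$. The distribution function $F$ of $\varepsilon_i$ satisfies $F(0)=\alpha$.

Let $\mathbf V\subset R^d$ be an open set containing $C=[-\frac12,\frac12]^d$. As in [6], we work on $C$. Any other compact subset of $\mathbf V$ is handled by covering it with finitely many cubes in $\mathbf V$ and rescaling each of them.

For a multi-index $v$, write $[v]=v_1+\dots+v_d$, and let $y^v$ and $D^v$ be the corresponding monomial and partial derivative. Fix an integer $k\ge0$ and numbers $c>0$ and $0<\gamma\le1$, and put $p=k+\gamma$. The class $\Theta=\Theta(c,k,\gamma)$ consists of the $k$ times continuously differentiable functions on $\mathbf V$ with
$$|D^v\theta(x)-D^v\theta(x')|\le c|x-x'|^\gamma\qquad(x,x'\in\mathbf V,\ [v]=k).$$
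The function to be estimated is $T(\theta)=D^u\theta$, where $[u]=m\le k$.

Given a positive integer $J_n$, put $\delta_n=1/J_n$ and divide $C$ into closed cubes $C_{n,j}$, $1\le j\le J_n^d$, with side $\delta_n$ and centers $x_{n,j}$. Let $S_{n,j}=\{i\le n:X_i\in C_{n,j}\}$ and $N_{n,j}=\#S_{n,j}$. Let $z(y)=(y^v)_{[v]\le k}$, and let $s$ be the dimension of this vector. With
$$H_\alpha(e)=|e|+(2\alpha-1)e,$$
take $\hat\beta_{n,j}$ to be any measurably chosen minimizer of
$$\sum_{i\in S_{n,j}}H_\alpha\Big(Y_i-\big\langle\beta,\,z\big((X_i-x_{n,j})/\delta_n\big)\big\rangle\Big),\qquad\beta\in R^s.\tag{2.1}$$
A minimizer exists because (2.1) is nonnegative, convex, and piecewise linear. In the interior of $C_{n,j}$ the estimate is
$$\hat T_n(x)=D^u_x\big\langle\hat\beta_{n,j},\,z\big((x-x_{n,j})/\delta_n\big)\big\rangle .$$
At a boundary point of a bin, this expression is averaged over the bins containing the point.

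## 3. Main Results

We write $a_n\sim b_n$ when $a_n/b_n\to1$. The norm $\|\cdot\|_q$ is that of $L_q(C)$, and $\|\cdot\|_\infty$ is the supremum over $C$. The conditions and theorems are numbered as in [6].

**Condition 3.1.** On $\mathbf V$, the law of $X_i$ has a continuous, strictly positive density $w$.

**Condition 3.2.** The law of $\varepsilon_i$ has a density $f$, which is continuous and strictly positive near $0$.

**Theorem 3.1.** *Assume Condition 3.1, and let $J_n\sim n^\lambda$ or $J_n\sim(n/\log n)^\lambda$ with $0<\lambda<1/d$. There are events $B_n$, determined by $X_1,\dots,X_n$, with the following properties.*

(i) *$P(\liminf B_n)=1$.*

(ii) *If $k\ge1$ and $n\ge sJ_n^d$, then, with conditional probability one given $B_n$, the minimizer of (2.1) is unique in every bin.*

In the next two theorems, $r=(p-m)/(2p+d)$. The constants $K_1$ and $K_2$ depend only on $f,w,c$ and the fixed parameters $\alpha,d,k,\gamma$.

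**Theorem 3.2.** *Assume Conditions 3.1 and 3.2, and let $J_n\sim(n/\log n)^{1/(2p+d)}$.*

(i) *For some constant $K_1$,*
$$\lim_n\ \sup_{\theta\in\Theta}P_\theta\big[\|\hat T_n-T(\theta)\|_\infty>K_1(n/\log n)^{-r}\big]=0.$$

(ii) *For every $\theta\in\Theta$, with probability one, $\|\hat T_n-T(\theta)\|_\infty=O((n/\log n)^{-r})$.*

**Theorem 3.3.** *Assume Conditions 3.1 and 3.2, and let $J_n\sim n^{1/(2p+d)}$.*

(i) *For some constant $K_2$ and every $1\le q<\infty$,*
$$\lim_n\ \sup_{\theta\in\Theta}P_\theta\big[\|\hat T_n-T(\theta)\|_q>K_2\sqrt q\;n^{-r}\big]=0.$$

(ii) *For every $\theta\in\Theta$, with probability one, $\|\hat T_n-T(\theta)\|_\infty=O(n^{-r}\sqrt{\log n})$.*

## 4. Discussion

(1) The rates in Theorems 3.2 and 3.3(i) match the lower bounds of Stone [18]. As in [6], only their attainment is proved here.

(2) The proofs of Theorems 3.2 and 3.3 apply to every minimizer of (2.1), so they do not use Theorem 3.1(ii). Their exceptional events are defined by the pairs $(X_i,\varepsilon_i)$ and do not involve $\theta$. Hence the almost sure bounds hold uniformly over $\Theta$, outside a single null set.

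(3) The orders of magnitude behind the proof are as follows. Suppose that a bin holds $N$ observations and that the coefficient vector is moved a distance $D$ from the Taylor coefficients of $\theta$. About $Nt$ errors lie in $[-t,t]$. Once $D$ exceeds a large multiple of $t$, these observations raise the loss by an amount of order $NtD$. The others have nearly centered scores, and they lower it by at most an amount of order $(\sqrt N+o(Nt))D$. The increase dominates when $t$ is a large multiple of $N^{-1/2}$. A bias of size at most $t$ does no harm, since it cannot change the sign of an error outside $[-t,t]$.

(4) In [6], the constant in Theorem 3.3(i) is written without showing its dependence on $q$. Some dependence is unavoidable. Take $k=0$ and $\theta=0$, so that $\hat\beta_{n,j}$ is a sample quantile (the smallest one, say) of $N_{n,j}$ errors. On the event $B_n$ of Section 5 all the counts tend to infinity, and for large $n$ at least half of them are at most $2n\delta_n^d\le3\delta_n^{-2p}$. Fix $x>0$. By the asymptotic normality of sample quantiles, there is $\pi_x>0$ such that, for large $n$ and given the sets $S_{n,j}$, each of these bins independently has $|\hat\beta_{n,j}|>x\delta_n^p$ with probability at least $\pi_x$. Thus $\|\hat T_n\|_q\ge(\pi_x/4)^{1/q}x\delta_n^p$ with probability tending to one. Taking first $x$ and then $q$ large shows that no single constant serves all $q$.

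## 5. Proofs of the Theorems in Section 3

We use two standard facts.

**Fact 5.1** (Hoeffding [11]). An average of $N$ independent variables with values in $[-2,2]$ differs from its mean by more than $x$ with probability at most $2\exp(-Nx^2/8)$.

**Fact 5.2.** The zero set of a nonzero polynomial on $R^d$ has Lebesgue measure zero.

Write $|\Delta|_1$ for the sum of the absolute values of the coordinates of $\Delta\in R^s$. For $y\in C$, the coordinates of $z(y)$ lie in $[-1,1]$, so $|\langle\Delta,z(y)\rangle|\le|\Delta|_1$. The following proposition is the main step.

**Proposition 5.1.** *Let $(U_i,\varepsilon_i)$, $1\le i\le N$, be i.i.d. Assume that $U_i$ takes values in $C$, has a density at least $\omega>0$ there, and is independent of $\varepsilon_i$. Assume also that $F(0)=\alpha$ and that Condition 3.2 holds. Put $z_i=z(U_i)$. For $\rho>0$, let $W(\rho)$ be the supremum of $|\Delta|_1$ over all $\Delta\in R^s$ such that*
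$$\sum_{i=1}^N H_\alpha(\varepsilon_i+R_i-\langle\Delta,z_i\rangle)\le\sum_{i=1}^N H_\alpha(\varepsilon_i+R_i)\tag{5.1}$$
*for some $R_1,\dots,R_N\in[-\rho,\rho]$. There are positive constants $K,b,t_0$, depending only on $d,k,\omega,F$, such that*
$$P[W(\rho)>Kt]\le4s^2\exp(-bNt^2)\qquad(\rho\le t\le t_0).$$

(The set $\{W(\rho)>x\}$ is a projection of a $\sigma$-compact set, so $W(\rho)$ is measurable.)

*Proof.* Define
$$\eta_i=1\{|\varepsilon_i|\le t\},\qquad\xi_i=(1-\eta_i)\operatorname{sgn}\varepsilon_i+2\alpha-1.$$
For $|R_i|\le t$ and every real $y$,
$$H_\alpha(\varepsilon_i+R_i-y)-H_\alpha(\varepsilon_i+R_i)\ \ge\ \eta_i(|y|-4t)-\xi_iy.\tag{5.2}$$
To see this, put $e=\varepsilon_i+R_i$. If $\eta_i=1$, then $|e-y|-|e|\ge|y|-2|e|\ge|y|-4t$. If $\eta_i=0$, then $e$ has the sign of $\varepsilon_i$, so $|e-y|-|e|\ge-y\operatorname{sgn}\varepsilon_i$. In both cases the linear part of $H_\alpha$ contributes $-(2\alpha-1)y$.

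Next we fix the constants. By Fact 5.2, the quadratic form $\int_C\langle\Delta,z(y)\rangle^2dy$ is positive definite. Hence there is $\kappa\in(0,\frac14]$, depending only on $d,k,\omega$, such that
$$E\langle\Delta,z_i\rangle^2\ge4\kappa|\Delta|_1^2\qquad(\Delta\in R^s).$$
Since $F(0)=\alpha$ and $F'(0)=f(0)>0$, as $t\downarrow0$ we have
$$\tau:=E\eta_i=F(t)-F(-t)=2f(0)t+o(t),\qquad E\xi_i=2\alpha-F(t)-F(-t)=o(t).$$
Choose $t_0$ so that $\tau\ge f(0)t$ and $|E\xi_i|\le\kappa\tau$ for $0<t\le t_0$.

Now consider
$$G=\frac1N\sum_i\eta_iz_iz_i^{\mathrm T},\qquad g=\frac1N\sum_i\xi_iz_i .$$
By independence, $EG=\tau E(z_1z_1^{\mathrm T})$, and the entries of $Eg$ are at most $\kappa\tau$ in absolute value. By Fact 5.1, all $s^2+s$ entries of $G$ and $g$ are within $\kappa\tau$ of their means, except on an event of probability at most $4s^2\exp(-N\kappa^2\tau^2/8)$. Outside that event, for every $\Delta$,
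$$\Delta^{\mathrm T}G\Delta\ge3\kappa\tau|\Delta|_1^2,\qquad|\langle\Delta,g\rangle|\le2\kappa\tau|\Delta|_1,\qquad\frac1N\sum_i\eta_i\le\frac54\tau.$$
The last bound holds because $N^{-1}\sum\eta_i$ is the diagonal entry of $G$ that belongs to the constant monomial.

Suppose that $\Delta\ne0$ satisfies (5.1). Average (5.2) over $i$ with $y=\langle\Delta,z_i\rangle$, and use $|y|\ge y^2/|\Delta|_1$. Outside the exceptional event, this gives
$$0\ \ge\ \frac{\Delta^{\mathrm T}G\Delta}{|\Delta|_1}-\frac{4t}N\sum_i\eta_i-\langle\Delta,g\rangle\ \ge\ \tau\big(\kappa|\Delta|_1-5t\big).$$
The proposition follows with $K=5/\kappa$ and $b=\kappa^2f(0)^2/8$. ∎

From here on we drop the subscript $n$ from $J_n,\delta_n$ and from the quantities attached to the bins. Let $w_->0$ and $w_+$ be the minimum and maximum of $w$ on $C$. Almost surely no $X_i$ lies on the boundary of a bin. For $i\in S_j$, put $U_i=(X_i-x_j)/\delta$ and $z_i=z(U_i)$.

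Let $\mathcal F_n$ be the $\sigma$-field generated by the index sets $S_j$. Given $\mathcal F_n$, the samples in different bins are independent, and the pairs $(U_i,\varepsilon_i)$, $i\in S_j$, are i.i.d. Each $\varepsilon_i$ still has distribution function $F$ and is independent of $U_i$. The density of $U_i$ at $y\in C$ is
$$\frac{w(x_j+\delta y)}{\int_Cw(x_j+\delta y')\,dy'}\ \ge\ \omega:=\frac{w_-}{w_+}.$$

**Proof of Theorem 3.1.** Let
$$B_n=\big\{N_j\ge\max(s,\ w_-n\delta^d/2)\text{ for all }j\big\}.$$
The count $N_j$ is binomial with mean $\mu\ge w_-n\delta^d$. By Markov's inequality,
$$P(N_j\le\mu/2)\le2^{\mu/2}E2^{-N_j}\le(2/e)^{\mu/2}\le e^{-\mu/8}.$$
For large $n$ we have $J^d\le n$ and $n\delta^d\ge n^{1-\lambda d}/2$, and therefore $P(B_n^c)\le n\exp(-w_-n^{1-\lambda d}/16)$. Thus
$$\sum_nP(B_n^c)<\infty,\tag{5.3}$$
and the Borel–Cantelli lemma gives (i).

For (ii), note first that $P(B_n)>0$ when $n\ge sJ^d$, because $w_-\le1$ and every bin can receive $\lfloor n\delta^d\rfloor$ points. Condition on $\mathcal F_n$, assume that $B_n$ occurs, and fix a bin with index set $S$. For $I\subset S$, let $\mathcal L_I$ be the span of $\{z_i:i\in I\}$. We claim that almost surely, for all $I\subset S$ and all choices of $a_i\in\{2\alpha-2,2\alpha\}$,
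$$\sum_{i\in S\setminus I}a_iz_i\in\mathcal L_I\quad\Longrightarrow\quad\mathcal L_I=R^s.\tag{5.4}$$

There are finitely many cases, so fix one. By Fact 5.2, each $z_i$ almost surely avoids any given proper subspace. Since $\#S\ge s$, it follows that $\mathcal L_S=R^s$ almost surely, which settles the case $I=S$. Otherwise, pick $l\in S\setminus I$ and condition on all $U_i$ with $i\ne l$. If $\mathcal L_I\ne R^s$, there is $h\perp\mathcal L_I$ for which the polynomial $\langle h,z(\cdot)\rangle$ is nonconstant. For empty $I$ this holds because $k\ge1$. For nonempty $I$, any nonzero $h\perp\mathcal L_I$ gives a nonzero polynomial that has a zero. Since $a_l\neq0$, the left side of (5.4) forces this polynomial to take a prescribed value at $U_l$. That has probability zero, and the claim follows.

Let $e_i$ be the residuals of a minimizer of (2.1). Zero is a subgradient at a minimizer, and subdifferentials of finite convex functions add [17, Section 23]. So there are $a_i\in[2\alpha-2,2\alpha]$ with $H_\alpha(e_i)=a_ie_i$ and $\sum_{i\in S}a_iz_i=0$. Put $I=\{i:2\alpha-2<a_i<2\alpha\}$. By (5.4), $\mathcal L_I=R^s$. The residuals $e_i'$ of any minimizer satisfy
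$$\sum_{i\in S}\big[H_\alpha(e_i')-a_ie_i'\big]=\sum_{i\in S}\big[H_\alpha(e_i)-a_ie_i\big]=0.$$
Every term on the left is nonnegative, and a term with $i\in I$ vanishes only if $e_i'=0$. Since $\mathcal L_I=R^s$, the equations $e_i'=0$, $i\in I$, determine the minimizer. ∎

**Proof of Theorem 3.2.** Up to (5.8), the argument applies to the choice of $J$ in either Theorem 3.2 or Theorem 3.3.

Write the Taylor polynomial of $\theta$ of degree $k$ at $x_j$ as $\theta_j^*(x)=\langle\beta_j,z((x-x_j)/\delta)\rangle$. With $c_1=cd^{k+1}$,
$$|D^v(\theta-\theta_j^*)(x)|\le c_1\delta^{p-[v]}\qquad(x\in C_j,\ [v]\le k,\ \theta\in\Theta).\tag{5.5}$$
For $[v]=k$ this follows from the Hölder condition. The lower orders follow by integrating along the segment from $x_j$ to $x$.

Let $W_j$ be the variable $W(c_1\delta^p)$ of Proposition 5.1, formed from the pairs $(U_i,\varepsilon_i)$, $i\in S_j$. It does not depend on $\theta$. On $B_n$, the proposition gives
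$$P[W_j>Kt\mid\mathcal F_n]\le4s^2\exp(-bw_-n\delta^dt^2/2)\qquad(c_1\delta^p\le t\le t_0).\tag{5.6}$$

Since $\hat\beta_j$ minimizes (2.1), the vector $\Delta=\hat\beta_j-\beta_j$ satisfies (5.1) with $R_i=(\theta-\theta_j^*)(X_i)$. By (5.5), $|R_i|\le c_1\delta^p$, so $|\hat\beta_j-\beta_j|_1\le W_j$. Every coordinate of $D^uz$ is bounded by $k!$ on $C$. Using (5.5) again, we obtain
$$|\hat T_n(x)-T(\theta)(x)|\le\delta^{-m}\big(k!\,W_j+c_1\delta^p\big)\tag{5.7}$$
in the interior of $C_j$. With $\max_jW_j$ in place of $W_j$, this bound holds on all of $C$.

Fix $L>c_1$ with $bw_-L^2\ge6$, and put
$$t_n=L\sqrt{\frac{\log n}{n\delta^d}}.$$
Then $t_n\sim L\delta^p$ in Theorem 3.2, and $t_n\sim L\delta^p\sqrt{\log n}$ in Theorem 3.3. In both cases $c_1\delta^p\le t_n\le t_0$ and $J^d\le n$ for large $n$. Summing (5.6) over the bins gives
$$P\big[\max_jW_j>Kt_n\big]\le P(B_n^c)+4s^2n^{-2},\tag{5.8}$$
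and the right side is summable by (5.3).

Now take $J\sim(n/\log n)^{1/(2p+d)}$. Outside the event in (5.8), for every $\theta\in\Theta$,
$$\|\hat T_n-T(\theta)\|_\infty\le\delta^{-m}(k!\,Kt_n+c_1\delta^p)\sim(k!\,KL+c_1)(n/\log n)^{-r}.$$
This proves (i) for any $K_1>k!\,KL+c_1$, and the Borel–Cantelli lemma gives (ii). ∎

**Proof of Theorem 3.3.** Here $t_n\sim L\delta^p\sqrt{\log n}$ and $\delta^{p-m}\sim n^{-r}$. Assertion (ii) therefore follows from (5.7), (5.8), and the Borel–Cantelli lemma.

For (i), put
$$Z_j=\delta^{-p}\min(W_j/K,\ t_0),\qquad b_1=bw_-/4,$$
and take $n$ so large that $n\delta^{2p+d}\ge\frac12$. On $B_n$,
$$P[Z_j>x\mid\mathcal F_n]\le4s^2e^{-b_1x^2}\qquad(x\ge c_1).$$
Indeed, this follows from (5.6) when $x\delta^p<t_0$, and otherwise the left side is zero. Integrating the tail and using $\Gamma(q+1)\le q^q$ for $q\ge1$, we get, on $B_n$,
$$E[Z_j^{2q}\mid\mathcal F_n]\le c_1^{2q}+4s^2\,\Gamma(q+1)\,b_1^{-q}\le(M\sqrt q)^{2q},\qquad M^2=c_1^2+4s^2/b_1.$$

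The $Z_j$ are independent given $\mathcal F_n$. So, on $B_n$, the average $J^{-d}\sum_jZ_j^q$ has conditional mean at most $(M\sqrt q)^q$ and conditional variance at most $J^{-d}(M\sqrt q)^{2q}$. By Chebyshev's inequality,
$$P\Big[J^{-d}\sum_jZ_j^q>2(M\sqrt q)^q\Big]\le P(B_n^c)+J^{-d}\longrightarrow0.\tag{5.9}$$

Since $t_n\le t_0$ for large $n$, we have $W_j=K\delta^pZ_j$ for all $j$ outside the event in (5.8). Each bin has volume $J^{-d}$. Hence, outside the events in (5.8) and (5.9), the bound (5.7) and Minkowski's inequality give, for every $\theta\in\Theta$,
$$\|\hat T_n-T(\theta)\|_q\le\delta^{p-m}\Big[k!\,K\Big(J^{-d}\sum_jZ_j^q\Big)^{1/q}+c_1\Big]\le(2\,k!\,KM+c_1)\sqrt q\;\delta^{p-m}.$$
This proves (i) for any $K_2>2\,k!\,KM+c_1$. ∎
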